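# Expressivity of an analog quantum reservoir computer from two leading coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum reservoir computer learns by taking linear combinations of measured features, so its expressivity is determined by the span of those features. Senanian et al. analyzed this span for an oscillator that is repeatedly displaced by an input $\beta$ and measured in parity, by deriving an operator formula for the probability of every trajectory. In this paper we give a simpler proof of their expressivity theorem that does not solve for the probabilities. Every parity feature is a polynomial in $w=e^{-2|\beta|^2}$, and it is enough to find two leading coefficients, one for a probability and one for a central moment. The same argument gives a stronger conclusion: with $M$ measurements, the moments of order at most $k$ span exactly the monomials $w^{j_1^2+\cdots+j_k^2}$ with $0\le j_i\le M$. Separately, we prove that including the qubit measurements gives approximation of all continuous functions of the complex input on a disc, whose largest possible radius we determine.

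## Introduction

In quantum reservoir computing, a fixed quantum system turns an input into features and only a classical output layer is trained [1]. Approximation theorems are known for several kinds of reservoir, including qubit systems [2], Gaussian networks [3], and a single atom in front of a mirror [4]. Senanian et al. [5] built a reservoir from an oscillator coupled to a qubit and, in their Appendix G, established such a theorem for time-independent inputs. Later work on the same kind of hardware trains the quantum circuit itself [6]. We know of no proof of the theorem of Ref. [5] other than the original one.

That proof derives an identity for a displacement placed between two parity projectors and uses it to eliminate the projectors from the trajectory. It then multiplies the resulting operator product by its adjoint, which gives a formula for all $2^M$ probabilities. Two further steps are stated without details: extracting the span from this formula, and recovering powers of a mean from central moments.

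Here we dispense with the operator calculation and prove both spanning statements directly. We use the standard fact that a parity measurement superposes a coherent state with its reflection, which has also been applied repeatedly for state preparation [7]. Our observation is that only the two outermost coherent states need to be followed. The idea of obtaining powers of a mean from central moments, and the final use of polynomial approximation, come from Ref. [5].

### Setup and protocols

The oscillator starts in the vacuum and undergoes $M\ge1$ rounds. Round $m$ applies $D(\beta)=e^{\beta a^\dagger-\beta^*a}$ and then measures the parity $\Pi=(-1)^{a^\dagger a}$. The outcome $x_m\in\{0,1\}$ has projector $P_{x_m}=\frac12(I+(-1)^{x_m}\Pi)$, so

$$
\Pr[x_1,\dots,x_m]=\langle\Psi_m|\Psi_m\rangle,\qquad |\Psi_m\rangle=P_{x_m}D(\beta)\cdots P_{x_1}D(\beta)|0\rangle .
$$

As in Ref. [5], features are exact expectation values, regarded as functions of $\beta$. There are two encodings, and each gives the linear layer a real vector space of outputs.

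- $\mathcal T_M$ is the span of the $2^M$ trajectory probabilities. Equivalently, it consists of the expectations of all real functions of $(x_1,\dots,x_M)$.
- $\mathcal F_{M,k}$ is the span of the bias $1$, the means $p_i=\mathbb E[x_i]$, and the central moments $\mu_{i_1\dots i_n}=\mathbb E\prod_{j=1}^n(x_{i_j}-p_{i_j})$ with $2\le n\le k$. Indices may repeat.

Put

$$
w=e^{-2|\beta|^2},\qquad V_M=\operatorname{span}\{1,w,w^4,\dots,w^{M^2}\}.
$$

The expressivity theorem of Ref. [5] says that, for every $M\ge1$:

**(i)** $\mathcal T_M=V_M$. This space has dimension $M+1$ and basis $e^{-2j^2|\beta|^2}$, $0\le j\le M$.

**(ii)** For every $k\ge1$, $\mathcal F_{M,k}$ contains all polynomials in $w$ of degree at most $k$.

**(iii)** On any disc $|\beta|\le R$, every continuous function of $|\beta|$ is a uniform limit of elements of $\mathcal F_{M,k}$ as $k\to\infty$.

The next two subsections contain the whole proof. The main text of Ref. [5] also makes a broader claim, that arbitrary functions of the input can be approximated given enough measurements, although its appendix treats the phase of $\beta$ only informally. The third subsection proves a precise form of that claim.

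## Results

### Span of the trajectory probabilities

Consider the coherent states $|n\beta\rangle$ for $n\in\mathbb Z$. Displacement sends $n$ to $n+1$, with no phase because the displacements are collinear, and parity sends $n$ to $-n$. Together with the usual coherent-state overlap, this gives

$$
P_xD(\beta)|n\beta\rangle=\frac{|(n+1)\beta\rangle+(-1)^x|-(n+1)\beta\rangle}{2},
\qquad
\langle n\beta|(n+2j)\beta\rangle=w^{j^2}. \tag{1}
$$

By induction on $m\ge1$,

$$
|\Psi_m\rangle=2^{-m}\big(|m\beta\rangle+\cdots+(-1)^{x_m}|-m\beta\rangle\big), \tag{2}
$$

where the dots are a combination of the states with $|n|<m$ and $n\equiv m\pmod 2$, with real coefficients independent of $\beta$. Indeed, in round $m$ only the term $n=m-1$ can reach $n=\pm m$.

Now take the squared norm. Any two labels in Eq. (2) differ by $2j$ with $|j|\le m$, and only the two ends have $|j|=m$. Hence

$$
\Pr[x_1,\dots,x_m]\in(-1)^{x_m}\,2^{1-2m}\,w^{m^2}+V_{m-1}. \tag{3}
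$$

The case $m=M$ gives $\mathcal T_M\subseteq V_M$. Summing Eq. (3) over the $2^{m-1}$ trajectories with $x_m=1$ gives $p_m\in-2^{-m}w^{m^2}+V_{m-1}$. Thus $1,p_1,\dots,p_M$ have the distinct degrees $0,1,4,\dots,M^2$ and form a basis of $V_M$. They all lie in $\mathcal T_M$, so

$$
\mathcal T_M=\mathcal F_{M,1}=V_M. \tag{4}
$$

This proves (i).

### Span of the central moments

Let $V_M^k$ be the span of products of at most $k$ elements of $V_M$. For $k\ge2$, expand

$$
\mu_{i_1\dots i_k}=\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\;\mathbb E\Big[\prod_{j\in S}x_{i_j}\Big]\prod_{j\notin S}p_{i_j}.
$$

Every expectation here lies in $\mathcal T_M=V_M$. A term with $|S|\ge2$ has at most $k-1$ such factors, so it lies in $V_M^{k-1}$. Adding the terms from the empty set and the $k$ singletons leaves

$$
\mu_{i_1\dots i_k}\in(-1)^{k-1}(k-1)\,p_{i_1}\cdots p_{i_k}+V_M^{k-1}. \tag{5}
$$

The coefficient is nonzero. Adjoining the moments of order $k$ to $V_M^{k-1}$ is therefore the same as adjoining the products of $k$ means. The result is $V_M^k$, because $1,p_1,\dots,p_M$ span $V_M$. Induction from Eq. (4) gives

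$$
\mathcal F_{M,k}=V_M^k=\operatorname{span}\big\{w^{j_1^2+\cdots+j_k^2}:0\le j_1,\dots,j_k\le M\big\}. \tag{6}
$$

Choosing each $j_i\in\{0,1\}$ yields $1,w,\dots,w^k$, which proves (ii). For $f$ continuous on $[0,R]$, the Weierstrass theorem approximates $w\mapsto f\big(\sqrt{-\tfrac12\ln w}\big)$ uniformly by polynomials on $[e^{-2R^2},1]$. This proves (iii) and completes the proof of the theorem. ∎

### Extension to functions of amplitude and phase

In the full protocol, each round also measures a qubit that has acquired a geometric phase from $\beta$ and a control displacement $\alpha\neq0$. The phase of $\alpha$ alternates between $0$ and $\pi/2$. We show the following.

**(iv)** Linear combinations of the joint qubit–parity trajectory probabilities, with $M$ unrestricted, uniformly approximate every continuous real function on $K=\{|\beta|\le R\}$ if and only if

$$
|\alpha|R\le\frac{\pi}{4\sqrt2}\approx0.555. \tag{7}
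$$

The values $|\alpha|=1/2$ and $R=1$ used in Appendix G of Ref. [5] satisfy this condition.

Set $u=4|\alpha|\operatorname{Im}\beta$, $v=-4|\alpha|\operatorname{Re}\beta$, and $\Phi(\beta)=(\sin u,\sin v)$. Let $z_m=1$ if the qubit measurement in round $m$ finds the qubit flipped from its known starting state, and let $z_m=-1$ otherwise. These signs are independent of each other and of the parity trajectory, and their means alternate between $\sin u$ and $\sin v$ (see Methods). Also $\mathbb E[(-1)^{x_1}]=w$. Taking expectations of products of distinct signs, with or without the factor $(-1)^{x_1}$, the linear layer realizes

$$
b(\Phi)+c(\Phi)\,w \tag{8}
$$

for any polynomials $b,c$ in two variables, once $M$ is large enough.

Assume Eq. (7), so that $u^2+v^2\le\pi^2/2$ on $K$. Distinct numbers in $(-\pi,\pi)$ with equal sines have sum $\pm\pi$. If two points with the same $\Phi$ differed in both $u$ and $v$, their midpoint would be $(\pm\pi/2,\pm\pi/2)$. This is impossible, because the midpoint lies in the interior of the disc. Two distinct points with the same $\Phi$ therefore differ in exactly one coordinate. Its two values have nonzero sum, so the points have different $w$. Three such points would lie on a line parallel to an axis, whereas sine takes no value three times on $(-\pi,\pi)$. Each fibre of $\Phi$ thus has at most two points, and $w$ separates them.

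We finish with the standard partition-of-unity argument for modules of continuous functions [8]. Fix a continuous $f$ on $K$ and $\varepsilon>0$. For each $y\in\Phi(K)$, choose numbers $b_y,c_y$ with $f=b_y+c_yw$ on $\Phi^{-1}(y)$. The subset of $K$ where $|f-b_y-c_yw|\ge\varepsilon$ is compact, and its image under $\Phi$ misses $y$. The complement of that image is an open neighborhood $O_y$ of $y$.

Take a finite continuous partition of unity $(h_y)$ on $\Phi(K)$ subordinate to these neighborhoods. With $b=\sum b_yh_y$ and $c=\sum c_yh_y$, the function in Eq. (8) is at every point an average of values within $\varepsilon$ of $f$. By the Weierstrass theorem in two variables, we may replace $b$ and $c$ by polynomials within $\varepsilon$ of them on $\Phi(K)$. Since $0<w\le1$, the total error is at most $3\varepsilon$.

Conversely, if Eq. (7) fails, then for small $\eta>0$ the disc contains both points $(u,v)=(\pi/2\pm\eta,\ \pi/2\mp\eta)$. They have the same $\Phi$ and $w$, and hence the same trajectory distribution for every $M$. No output distinguishes them. ∎

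## Discussion

The expressivity theorem of Ref. [5] follows from the nonvanishing of the coefficients in Eqs. (3) and (5). The argument also shows that the $M$ means and a bias already span the same space as all $2^M$ probabilities, and it replaces the inclusion (ii) by the equality (6). For example, two rounds give $p_1=(1-w)/2$, $p_2=(1-w^4)/4$ and $\mu_{12}=(w-w^5)/8$, where the new exponent is $5=1^2+2^2$.

Equation (6) also settles what parity features can do when $k$ is fixed and $M$ grows. Müntz's theorem, in the form due to Clarkson and Erdős [9], states that for integers $0=\lambda_0<\lambda_1<\cdots$, the powers $w^{\lambda_j}$ span a dense subspace of $C[r,1]$, $0<r<1$, exactly when $\sum_{j\ge1}1/\lambda_j=\infty$. This sum converges for the squares, so parity trajectory probabilities alone do not approximate all continuous functions of $|\beta|$. It diverges for sums of two squares, since these include all primes $p\equiv1\pmod4$ (Fermat), whose reciprocals have divergent sum (Dirichlet). Means and covariances therefore suffice. Products of polynomials with square exponents were considered earlier by Newman; see Ref. [10].

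All of these statements concern the ideal gate model and exact expectations, with no truncation of long-range correlations. They do not bound the number of shots needed, and they do not address time-dependent inputs.

## Methods

### Reservoir unitary

For completeness we rederive the qubit statistics of Ref. [5], which are used only in (iv). In the ordered basis $|g\rangle,|e\rangle$, let $X_\theta=e^{-i\theta\sigma_x/2}$ and $Y_\theta=e^{-i\theta\sigma_y/2}$, and put

$$
C_\alpha=D(\alpha)|g\rangle\langle e|+D(-\alpha)|e\rangle\langle g|,\qquad
J_\beta=D(\beta)|g\rangle\langle g|+|e\rangle\langle e|.
$$

The unitary of one round is $U=Y_{\pi/2}\,C_{-\alpha}J_\beta X_\pi J_\beta C_\alpha\,X_{\pi/2}$. With $A=2\operatorname{Im}(\alpha^*\beta)$, the Weyl relation $D(\pm\alpha)D(\beta)D(\mp\alpha)=e^{\mp iA}D(\beta)$ gives

$$
C_{-\alpha}J_\beta X_\pi J_\beta C_\alpha=-i\big(e^{-iA}|e\rangle\langle g|+e^{iA}|g\rangle\langle e|\big)\otimes D(\beta).
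$$

Hence $U=W\otimes D(\beta)$ for a qubit unitary $W$ with

$$
|\langle g|W|e\rangle|^2=|\langle e|W|g\rangle|^2=\tfrac14\big|e^{-iA}-ie^{iA}\big|^2=\tfrac12(1+\sin2A).
$$

Here $2A=u$ when $\alpha=|\alpha|$, and $2A=v$ when $\alpha=i|\alpha|$.

### Repeated measurements

The qubit begins each round in a basis state determined by the earlier outcomes. Replacing the qubit outcomes by the signs $z_m$ is therefore a relabeling of trajectories that does not depend on $\beta$. Conditional on any past, $z_m$ has mean $\sin 2A$. For either value of $z_m$, the oscillator undergoes exactly $D(\beta)$ before its parity is measured. The joint distribution consequently factorizes:

$$
\Pr[\vec z,\vec x]=\Pr[\vec x]\prod_{m\text{ odd}}\frac{1+z_m\sin u}{2}\prod_{m\text{ even}}\frac{1+z_m\sin v}{2}.
$$

This is the independence used in (iv).
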